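# A Complete Class Theorem for Convex, Linear-Growth Losses of Unnormalised Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional noise-contrastive estimation (CNCE) fits an unnormalised model by comparing each observation with a noise point. We ask how much a more elaborate loss can gain. Consider any proper single-observation loss that is convex in the log-model. Suppose that it has an unbiased estimate which inspects the model at $k$ adaptively chosen points on average and grows at most linearly, with slope $\Lambda$. We prove that its excess risk is at most that of weighted score matching plus $\Lambda k$ times that of CNCE. One weight function and one noise distribution serve for all data distributions and models at once. This holds for positive distributions on a finite space, and for smooth, compactly supported perturbations of a reference density on $\mathbb R^D$. The factor is optimal up to two. On finite spaces, such a loss can certify a model in total variation only if a Metropolis chain with a model-independent proposal mixes correspondingly fast. Convexity cannot be dropped: we construct a non-convex proper loss that does exponentially better on an explicit family.

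## 1. Introduction

We study losses for fitting a model $\phi$ whose partition function is unknown. Examples are pseudolikelihood (Besag, 1975), score matching (Hyvärinen, 2005), noise-contrastive estimation (Gutmann & Hyvärinen, 2012) and its ranking version (Ma & Collins, 2018). They share two properties. They are *proper*, meaning that the data distribution minimises the expected loss. They are also *convex* in $\log\phi$, so that fitting an exponential family is a convex problem.

Ceylan & Gutmann (2018) introduced CNCE, in which the noise is drawn conditionally on the observation, and obtained score matching as its small-noise limit. They ended with two proposals: to form hybrids of the two methods, and to adapt the noise during learning. These lead to a wider question. A loss could compare many points, use derivatives of any order, and find its noise by running an optimiser or an annealed sampler on the model. How much better than CNCE can it be?

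Earlier work mostly treats particular families of losses. Ryu et al. (2025) study Bregman versions of CNCE, and Chehab et al. (2022) optimise the noise of noise-contrastive estimation. Benton et al. (2024), Qin & Risteski (2024) and Nagai & Yano (2026) connect losses with Markov generators, and Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. Yair & Michaeli (2021) and Olmin et al. (2024) relate CNCE to contrastive divergence, and Williamson et al. (2016) give conditions for proper multiclass losses to be convex. The closest classification results are those of Parry et al. (2012) and Dawid et al. (2012), where the points at which the model is inspected are fixed in advance.

We here allow the points to be chosen adaptively. For convex proper losses whose estimates grow at most linearly, we show that a hybrid of score matching and CNCE with *fixed* noise has at least as large an excess risk, after an explicit rescaling. In this sense the hybrids form a complete class.

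Section 2 states this theorem, together with a two-sided bound that needs no growth assumption. Section 3 derives limits of convex losses on finite spaces, Section 4 shows that convexity is essential, and Section 5 concludes. The proofs are in the Supplementary Materials.

## 2. Completeness of conditional noise-contrastive estimation

Let $\mathbb X$ be a finite set or $\mathbb R^D$. Let $\mu$ be a reference probability distribution with positive density $p_0$, smooth in the second case. We write models as $\phi=p_0e^f$ with $f\in\mathcal F$, and denote the normalised model by $p_f$. On a finite set, $\mathcal F$ contains all functions. On $\mathbb R^D$, it contains the sums of a constant and a smooth function of compact support.

A *convex proper loss* is a map $S:\mathbb X\times\mathcal F\to\mathbb R$ with three properties:

- **(L1)** $S(\cdot,f)-S(\cdot,0)$ is bounded and continuous for each $f$.
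- **(L2)** $S(x,\cdot)$ is convex for each $x$.
- **(L3)** The excess risk $\mathcal D_S(f,g)=\mathbb E_{x\sim p_f}[S(x,g)-S(x,f)]$ is non-negative for all $f,g$.

The excess risk measures how strongly the loss penalises the wrong model $g$ when the data follow $p_f$.

An *evaluator* of $S$ is a measurable randomised algorithm with seed $\omega$. Given $x$, it inspects $f$ at $x$ and at finitely many further points, each chosen in the light of the earlier answers. An inspection returns the value and all derivatives of $f$ at the point. The output satisfies $\mathbb E_\omega\hat S(x,f,\omega)=S(x,f)$.

The evaluator has *cost* $k$ if, for every $x$, it inspects on average at most $k$ points other than $x$ when $f=0$. It has *slope* $\Lambda$ if

$$\hat S(x,f,\omega)\le B(x,\omega)+\Lambda\|f\|_\infty\quad\text{whenever $f$ vanishes near $x$,}\tag{1}$$

where $B(x,\cdot)$ is integrable. Score matching has cost zero. Ranking estimation with $\kappa$ noise points has cost $\kappa$ and slope one. Pseudolikelihood for binary data, with one random coordinate, has cost and slope one.

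We next define the losses with which $S$ is compared. For a conditional noise distribution $p_c$, let

$$G(x,y;f)=\log\frac{\phi(x)\,p_c(y|x)}{\phi(y)\,p_c(x|y)},$$

read as a Radon–Nikodym derivative if $p_c$ has no density. Let $\mathcal D_{\rm C}$ and $\mathcal D_{\rm M}$ be the excess risks of $\mathbb E_{y\sim p_c(\cdot|x)}\ell(G(x,y;f))$ for

$$\ell_{\rm C}(G)=2\log(1+e^{-G}),\qquad \ell_{\rm M}(G)=\begin{cases}e^{-G},&G\ge0,\\1-G,&G<0.\end{cases}$$

The first is the CNCE loss in its original normalisation. We call the second the Metropolis loss, because $-\ell_{\rm M}'$ is the Metropolis acceptance probability (compare Olmin et al., 2024). For a field $A$ of positive semi-definite matrices, weighted score matching has the excess risk

$$\mathcal D_A(f,g)=\tfrac12\,\mathbb E_{p_f}\big[\nabla(g-f)^TA\,\nabla(g-f)\big].$$

On a finite set we put $\mathcal D_A=0$.

**Theorem (Complete class).** *Let $S$ be a convex proper loss with an evaluator of cost $k$ and slope $\Lambda$. There are a measurable, locally bounded field $A$ and a noise distribution $p_c$ such that, for all $f,g\in\mathcal F$,*

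$$\mathcal D_A\;\le\;\mathcal D_S\;\le\;\mathcal D_A+\Lambda k\,\mathcal D_{\rm M}\;\le\;\mathcal D_A+\Lambda k\,\mathcal D_{\rm C}.\tag{2}$$

*For a set $V\not\ni x$, the number $k\,p_c(V|x)$ is the expected number of points of $V$ inspected when $f=0$. Any remaining probability is placed at $x$.*

The proof is in Supplementary Materials A and B. The idea is as follows. If the loss responds to the model at $y$ for one choice of $f$, convexity forces it to diverge when any model is raised at $y$. An evaluator of bounded slope must therefore look at $y$ with proportionate probability even when $f=0$. Properness makes the responses between two points symmetric, and the Metropolis rule is the largest symmetric response that is then possible. The last step is the idea behind Peskun's (1973) ordering of samplers.

The case $k=0$ shows that every convex proper loss built from derivatives at the observation, of whatever order, has the excess risk of weighted score matching.

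The Metropolis loss on a finite set has $k=\Lambda=1$ and attains the first upper bound. The dependence on $k$ is also necessary. On $k+1$ points, the negative log-likelihood has cost $k$ and slope one. Any $p_c$ has a pair $x\ne y$ with $p_c(y|x)+p_c(x|y)\le2/k$. Let the data concentrate equally on this pair. The curvature of the likelihood risk in $f(x)$ tends to $1/4$, while the limit for CNCE is at most $1/(2k)$. No noise distribution therefore gives a factor below $k/2$.

The theorem also compares estimators. Take a well-specified exponential family on a finite set, and suppose that the Hessian $H_S$ of $\mathcal D_S$ at the true parameter is invertible. CNCE with one noise point maximises the conditional likelihood of the order of each pair, so its asymptotic covariance is $2H_{\rm C}^{-1}$. By (2), this is at most $2\Lambda kH_S^{-1}$. Whenever the competing method is itself a conditional likelihood, $H_S^{-1}$ is its asymptotic covariance.

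Our second result needs no evaluator. Let $L_fh(x)$ be the right derivative of $S(x,f+th)$ at $t=0$, and put

$$\mathcal E_f(u,v)=-\int e^f\,u\,L_fv\,d\mu .\tag{3}$$

When $\int e^fd\mu=1$, this is the Hessian of the excess risk at its minimum. It controls the excess risk at any distance.

**Theorem (Two-sided bound).** *Let $S$ be a convex proper loss, let $f,g\in\mathcal F$ with $\int e^gd\mu=1$, and let $r=p_f/p_g$. Then*

$$\mathcal E_g(\sqrt r,\sqrt r)\;\le\;\mathcal D_S(f,g)\;\le\;\mathcal E_g(r,\log r).\tag{4}$$

The proof is in Supplementary Materials C. For a reversible Markov process with Dirichlet form $\mathcal E_g$, the two sides are the Donsker–Varadhan rate and the rate of entropy decay. A logarithmic Sobolev inequality for $\mathcal E_g$ is thus sufficient for the excess risk to control the Kullback–Leibler divergence, and a modified one is necessary. Koehler et al. (2023) made this connection for score matching.

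## 3. Limits of convex losses

In this section and the next, $\mathbb X$ is finite, and we write $\mathcal D_S(p,q)$ for positive data and model distributions $p$ and $q$. The results of this section are proved in Supplementary Materials D.

### 3.1. Connection to sampling

We say that $S$ *certifies $q$ at level $\eta>0$* if $\mathcal D_S(p,q)<\eta$ implies $\mathrm{TV}(p,q)\le1/4$ for every positive $p$. Consider the continuous-time Metropolis chain with target $q$ that draws proposals from $p_c$ at unit rate. Let $t_{\rm mix}(q)$ be the time it needs to come within total variation $1/4$ of $q$ from every start.

**Theorem (Connection to sampling).** *Let $S$ and $p_c$ be as in the complete class theorem. If $S$ certifies $q$ at level $\eta$, then*

$$t_{\rm mix}(q)\le\frac{\Lambda k}{\eta}\log\frac1{\min_xq(x)}.$$

*Conversely, for every noise distribution, $\mathcal D_{\rm C}(p,q)\ge(\log2)\,\mathrm{TV}(p,q)^2/t_{\rm mix}(q)$.*

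Take a class of models whose log-probabilities are polynomially bounded. Some convex proper loss of polynomial cost and slope certifies all of them at an inverse-polynomial level if and only if one Metropolis proposal mixes in polynomial time for all of them. CNCE is then such a loss.

### 3.2. Mixture weights

Score matching is known to be insensitive to the weights of separated modes (Wenliang & Kanagawa, 2020). The same holds throughout our class. On $\{0,1\}^n$, let $\pi_a$ be the law of $a$ after each bit is flipped independently with probability $\rho\in(0,1/2)$. Put

$$p=\tfrac13\pi_a+\tfrac23\pi_b,\qquad q=\tfrac23\pi_a+\tfrac13\pi_b .$$

For independent uniform centres $a,b$ and fixed $\rho$, the distance $\mathrm{TV}(p,q)$ tends to $1/3$ in probability.

**Theorem (Mixture weights).** *Every convex proper loss with cost $k$ and slope $\Lambda$, chosen independently of $a$ and $b$, satisfies*

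$$\mathbb E_{a,b}\,\mathcal D_S(p,q)\le3\Lambda k\Big(\tfrac12+\sqrt{\rho(1-\rho)}\Big)^n.$$

The bound applies even to evaluators that locate both modes by searching the model.

## 4. A non-convex loss

Without convexity, adaptive inspection can be exponentially more useful than any fixed noise.

**Theorem (Price of convexity).** *For every $n\ge1$, there are a set of $2^n+n+1$ points, a proper loss $S^*$, and pairs $(p_a,q_a)$, $a\in\{0,1\}^n$, with $\mathrm{TV}(p_a,q_a)\ge1/8$, such that:*

1. *$S^*$ is computed exactly from $n+2$ adaptive inspections. Its magnitude and its Lipschitz constant with respect to $\|f\|_\infty$ are $O(n^2)$.*
2. *$\mathcal D_{S^*}(p_a,q_a)\ge1/(90n^2)$ for every $a$.*
3. *For every convex proper loss with cost $k$ and slope $\Lambda$, the average of $\mathcal D_S(p_a,q_a)$ over $a$ is at most $3\Lambda k\,2^{-n}$.*

The models store the location of a mode in their values at $n+1$ known points. The loss reads that location and then inspects the mode. Supplementary Materials E show that this can be done while remaining proper.

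## 5. Conclusions

For convex proper losses with evaluators of linear growth, adaptive search and comparisons among many points gain at most the factor $\Lambda k$ over a hybrid of score matching and fixed pairwise comparisons. Noise that is learned from held-out data is treated by applying the theorem conditionally on those data.

The result has a definite scope. It concerns losses of one observation that are convex and proper on all of $\mathcal F$. It compares excess risks, and does not order the variances of general M-estimators. The dominating noise needs no evaluation of the model, but its density ratio may be expensive to compute. Losses of exponential growth, such as minimum probability flow (Sohl-Dickstein et al., 2011), satisfy (4) but fall outside (2).

Schemes that repeatedly refit the noise and then freeze it use a sequence of different losses, and the theorem applies to each one separately. It remains open whether a comparable theorem holds for losses on several observations that are proper only for independent, identically distributed data.

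# Supplementary Materials

## A. Preliminary lemmas

Throughout, $S$ is a convex proper loss. Subtracting a function of $x$, we take $S(\cdot,0)=0$. We write the arguments for $\mathbb R^D$. On a finite set, all terms with spatial derivatives and the point at infinity are omitted. Functions in $\mathcal F$ extend continuously to $\hat{\mathbb X}=\mathbb X\cup\{\infty\}$. We write $\Delta u=u(y)-u(x)$.

On a simplex in $\mathcal F$, convexity and (L1) bound $S(x,\cdot)$ from above uniformly in $x$. Since $S(x,f)\ge-S(x,-f)$, the loss is bounded and Lipschitz on bounded subsets of finite-dimensional subspaces, uniformly in $x$. This justifies the differentiations under the integral below.

**Lemma 1.** *If $h\in\mathcal F$ attains its maximum at $x$, then $S(x,f+h)\le S(x,f)$. In particular, $S(x,f+c)=S(x,f)$ for constants $c$.*

*Proof.* Suppose first that the supremum of $h$ outside each neighbourhood of $x$ is below $h(x)$. For $t\ge1$, convexity gives

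$$S(\cdot,f+h)-S(\cdot,f)\le\big[S(\cdot,f+th)-S(\cdot,f)\big]/t .$$

By (L3), the right side has non-positive mean under $p_{f+th}$. As $t\to\infty$, this distribution converges weakly to the point mass at $x$, and (L1) gives the claim.

In general, apply this to $h+\varepsilon\chi$, where $\chi$ is a bump with its unique maximum at $x$, and let $\varepsilon\downarrow0$. ∎

The representation in the next lemma is that of Courrège (1965). We include the short argument.

**Lemma 2.** *Fix $f$. Then $\int e^fL_fh\,d\mu=0$ for all $h$. For almost every $x$, the map $h\mapsto L_fh(x)$ is linear, and there are a positive semi-definite matrix $A_f(x)$ and a measure $\nu_f(x,\cdot)$ on $\hat{\mathbb X}\setminus\{x\}$ such that*

$$L_fh(x)=\operatorname{tr}\big(A_f(x)\nabla^2h(x)\big)+\int h(y)\,\nu_f(x,dy)\tag{5}$$

*whenever $h(x)=0$ and $\nabla h(x)=0$.*

*Proof.* Let $d(f,g)=\int e^f[S(\cdot,g)-S(\cdot,f)]d\mu\ge0$. For $g=f+th$,

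$$0\le d(f,g)\le d(f,g)+d(g,f)=\int(e^f-e^g)\big[S(\cdot,g)-S(\cdot,f)\big]d\mu=O(t^2).$$

This proves the first claim. By convexity, $L_fh(x)$ is sublinear in $h$. Thus $L_fh+L_f(-h)$ is non-negative with integral zero, and vanishes almost everywhere.

We need a null set that does not depend on $h$. By Lemma 1, $u\le v$ and $u(x)=v(x)$ imply $L_fu(x)\le L_fv(x)$. Choose $e_i,\psi\in\mathcal F$ equal to $y_i-x_i$ and $|y-x|^2$ near $x$, with $\psi>0$ on $\hat{\mathbb X}\setminus\{x\}$. Taylor's theorem gives

$$h\le h(x)+\sum_i\partial_ih(x)\,e_i+C\|h\|_{C^2}\,\psi,$$

with equality at $x$. Hence $h\mapsto L_fh(x)$ is continuous in the $C^2$ norm, in which $\mathcal F$ is separable. For almost every $x$ it is therefore odd on all of $\mathcal F$, and so linear.

Fix such an $x$. Compactify $\hat{\mathbb X}\setminus\{x\}$ by adding the sphere of directions at $x$. For $h$ as in (5), the ratio $h/\psi$ extends continuously, with value $\frac12\xi^T\nabla^2h(x)\xi$ in direction $\xi$. The map $h/\psi\mapsto L_fh(x)$ is a positive functional on a subspace that contains the constants. By the Hahn–Banach and Riesz theorems, it is integration against a finite measure. The part on the sphere gives $A_f(x)$, and the remainder divided by $\psi$ gives $\nu_f(x,\cdot)$. Equation (5) determines both, and shows that they are measurable in $x$. ∎

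Put $J_f(dx,dy)=e^{f(x)}\mu(dx)\,\nu_f(x,dy)$. For differentiable losses on finite sets, the symmetry in the next lemma is Corollary 2.5 of Dawid et al. (2012).

**Lemma 3.** *The form $\mathcal E_f$ and the measure $J_f$ are symmetric, $J_f$ has no mass at infinity, and*

$$\mathcal E_f(u,v)=\int e^f\,\nabla u^TA_f\nabla v\,d\mu+\frac12\iint\Delta u\,\Delta v\,dJ_f .\tag{6}$$

*For $u,w,\delta\in\mathcal F$ with $w\ge0$,*

$$\mathcal E_{f+w}(u,u)-\mathcal E_f(u,u)\le\int_0^1\big[2\mathcal E_{f+bw}(uw,u)-\mathcal E_{f+bw}(u^2,w)\big]\,db,\tag{7}$$

$$\mathcal E_{f+\delta}(u,u)\le e^{3\|\delta\|_\infty}\,\mathcal E_f(u,u).\tag{8}$$

*Proof.* Let $f_n\to f$ within a finite-dimensional subspace. Right derivatives of convex functions are upper semicontinuous, and $L_{f_n}v\ge-L_{f_n}(-v)$. Lemma 2 then gives $L_{f_n}v\to L_fv$ almost everywhere. Hence $\mathcal E_f(u,v)$ is continuous in $f$ on such subspaces.

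Put $f_{ab}=f+au+bw$, write $\mathcal E=\mathcal E_{f_{ab}}$, and let $I_v(a,b)=\int v\,e^{f_{ab}}S(\cdot,f_{ab})\,d\mu$. These functions are continuously differentiable, with

$$\partial_aI_v=I_{uv}-\mathcal E(v,u),\qquad\partial_bI_v=I_{wv}-\mathcal E(v,w).\tag{9}$$

As $\mathcal E(1,\cdot)=0$, the function $I_1$ has gradient $(I_u,I_w)$. Equality of its mixed derivatives gives $\mathcal E(u,w)=\mathcal E(w,u)$ for all $u,w$.

Let $\Gamma_f(u,v)=L_f(uv)-uL_fv-vL_fu$. Applying (5) to $(u-u(x))(v-v(x))$ gives

$$\Gamma_f(u,v)(x)=2\nabla u^TA_f\nabla v+\int\Delta u\,\Delta v\,\nu_f(x,dy).$$

Symmetry gives $\int e^f\Gamma_f(u,v)d\mu=2\mathcal E_f(u,v)$, which is (6). If $u,v$ have disjoint supports in $\hat{\mathbb X}$, then $\mathcal E_f(u,v)=-\iint u(x)v(y)\,dJ_f$. Such products determine a measure off the diagonal, so $J_f$ is symmetric. It has no mass at $x=\infty$, and hence none at $y=\infty$.

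Now let $w\ge0$. Equating the mixed derivatives of $I_u$ in (9), in the sense of distributions, yields

$$\partial_b\mathcal E(u,u)=\mathcal E(uw,u)-\mathcal E(u^2,w)+\partial_a\mathcal E(w,u).$$

By convexity, $L_{f_{ab}}u$ is non-decreasing in $a$. For $a'>a$, definition (3) thus gives

$$\mathcal E_{f_{a'b}}(w,u)\le\mathcal E_{f_{ab}}\big(we^{(a'-a)u},u\big).$$

It follows that $\partial_a\mathcal E(w,u)\le\mathcal E(uw,u)$ as distributions, and so

$$\partial_b\mathcal E(u,u)\le2\mathcal E(uw,u)-\mathcal E(u^2,w).$$

All the forms are continuous in $(a,b)$. We may therefore integrate over $b$ at $a=0$, which gives (7).

The integrand in (7) equals $\int e^{f+bw}w\,\Gamma_{f+bw}(u,u)d\mu$, which is at most $2\|w\|_\infty\mathcal E_{f+bw}(u,u)$. Grönwall's inequality gives $\mathcal E_{f+w}(u,u)\le e^{2\|w\|_\infty}\mathcal E_f(u,u)$. Taking $w=\delta+\|\delta\|_\infty$ and using $\mathcal E_{f+c}=e^c\mathcal E_f$ proves (8). ∎

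We record two consequences for a closed ball $K$. Take a cut-off $u_0$ equal to one near $K$, and put $u_i(y)=y_iu_0(y)$. Since $\Gamma_f(u_i,u_i)$ is bounded, $A_f$ is bounded on $K$. Moreover,

$$\min(|x-y|^2,1)\,\mathbf 1\{x\in K\text{ or }y\in K\}\quad\text{is $J_f$-integrable,}\tag{10}$$

because it is at most a constant times $\sum_{i=0}^D(\Delta u_i)^2$. Together with (8) and polarisation, this gives the following continuity property.

**(C)** On functions that equal a constant outside $K$, the form $\mathcal E_f$ is bounded in the $C^1$ norm. If $\|f_n-f\|_\infty\to0$, then $\mathcal E_{f_n}-\mathcal E_f\to0$ uniformly on $C^1$-bounded sets of such functions.

**Lemma 4.** *For all $f,g$, we have $A_f=A_g$ almost everywhere.*

*Proof.* Fix $\xi\ne0$ and smooth, compactly supported functions $\zeta\ge0$ and $\chi$, with $\chi=1$ on the support of $\zeta$. Put

$$c_\varepsilon(x)=\cos(\xi\cdot x/\varepsilon),\qquad h_\varepsilon=-\varepsilon^2\chi c_\varepsilon,\qquad\Phi_\varepsilon(f)=\int\zeta(1+c_\varepsilon)S(\cdot,f)\,d\mu .$$

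The functional $\Phi_\varepsilon$ is convex, and for fixed $f$ it is bounded in $\varepsilon$. By (3),

$$\Phi_\varepsilon(f+th_\varepsilon)-\Phi_\varepsilon(f)=\int_0^t\mathcal E_{f+sh_\varepsilon}(u,v)\,ds,$$

where $u=\varepsilon\zeta(1+c_\varepsilon)e^{-f-sh_\varepsilon}$ and $v=\varepsilon\chi c_\varepsilon$.

Fix $t>0$ and let $\varepsilon\to0$. Both $u$ and $v$ are $O(\varepsilon)$ and bounded in $C^1$, so (C) allows us to replace the form by $\mathcal E_f$. The second term of (6) tends to zero by (10) and dominated convergence. Up to $O(\varepsilon)$, the gradients of $u$ and $v$ are $-\zeta e^{-f}\xi\sin(\xi\cdot x/\varepsilon)$ and $-\chi\xi\sin(\xi\cdot x/\varepsilon)$. The Riemann–Lebesgue lemma now gives

$$\Phi_\varepsilon(f+th_\varepsilon)-\Phi_\varepsilon(f)\to t\,\lambda(f),\qquad\lambda(f)=\frac12\int\zeta\,\xi^TA_f\xi\,d\mu .$$

By convexity,

$$\Phi_\varepsilon(f+th_\varepsilon)\le\tfrac12\Phi_\varepsilon(g+2th_\varepsilon)+\tfrac12\Phi_\varepsilon(2f-g).$$

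Hence $t\lambda(f)\le t\lambda(g)+C$, with $C$ independent of $t$. Letting $t\to\infty$ and exchanging $f$ and $g$ gives $\lambda(f)=\lambda(g)$. As $\zeta$ and $\xi$ are arbitrary, the claim follows. ∎

## B. Proof of the complete class theorem

Set $A=A_0$. By Lemma 1 we may assume $\int e^fd\mu=1$. Put $\delta=g-f$ and $f_t=f+t\delta$.

*Step 1: splitting the excess risk.* Differentiating along $f_t$, and using (6) and Lemma 4, we obtain

$$\mathcal D_S(f,g)=-\int_0^1\mathcal E_{f_t}(e^{-t\delta},\delta)\,dt=\mathcal D_A(f,g)+\frac12\int_0^1\!\!\iint W_t\,dJ_{f_t}\,dt,\tag{11}$$

where $W_t=-\Delta(e^{-t\delta})\,\Delta\delta\ge0$. This proves the first inequality in (2).

*Step 2: bounding $\nu_f$ by fixed noise.* Fix any $f$, and a point $x$ at which (5) holds. Let $K\not\ni x$ be compact, and let $V\supset K$ be open and bounded, with closure avoiding $x$. Choose $h\in\mathcal F$ supported in $V$ with $\mathbf 1_K\le h\le1$.

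Run the evaluator on the inputs $0$ and $th$ with the same seed. If the first run inspects no point of $V$, the two runs receive the same answers and give the same output. The opposite event has probability at most $k\,p_c(V|x)$. By (1), for all $t>0$,

$$S(x,th)\le\mathbb E_\omega B(x,\omega)+t\Lambda k\,p_c(V|x).$$

Using convexity twice,

$$t\,L_fh(x)\le S(x,f+th)-S(x,f)\le\tfrac12S(x,2f)+\tfrac12S(x,2th)-S(x,f).$$

Divide by $t$ and let $t\to\infty$. With (5), this gives

$$\nu_f(x,K)\le L_fh(x)\le\Lambda k\,p_c(V|x).$$

Shrinking $V$ to $K$ and using inner regularity, we conclude that $\nu_f(x,\cdot)\le\Lambda k\,p_c(\cdot|x)$ on $\mathbb X\setminus\{x\}$.

*Step 3: using symmetry.* Let $Q(dx,dy)=\mu(dx)p_c(dy|x)$. Let $m$ be the sum of $Q$ and its reflection in the diagonal, and let $\sigma=dQ/dm$. Put

$$\alpha_t=e^{f_t(x)}\sigma(x,y),\qquad\beta_t=e^{f_t(y)}\sigma(y,x).$$

Then $G(x,y;f_t)=\log(\alpha_t/\beta_t)$. We set $\ell(+\infty)=0$. Step 2 gives $J_{f_t}\le\Lambda k\,\alpha_t\,m$. Since $J_{f_t}$ is symmetric, the same holds with $\beta_t$, and so

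$$J_{f_t}\le\Lambda k\,\min(\alpha_t,\beta_t)\,m .\tag{12}$$

*Step 4: the pairwise losses.* For either pairwise loss, put $c_t=-\alpha_t\,\ell'(G(x,y;f_t))$. Explicitly,

$$c_t^{\rm M}=\min(\alpha_t,\beta_t)\le\frac{2\alpha_t\beta_t}{\alpha_t+\beta_t}=c_t^{\rm C}.$$

Both are symmetric in $x$ and $y$. Differentiating along $f_t$ shows that the corresponding excess risk equals

$$\int_0^1\!\!\iint e^{-t\delta(x)}\,\Delta\delta\;c_t\,dm\,dt=\frac12\int_0^1\!\!\iint W_t\,c_t\,dm\,dt .$$

Inserting (12) into (11) proves the remaining inequalities. ∎

On a finite set, Step 4 also shows that the Metropolis loss is a convex proper loss. Its form at a distribution $q$ is

$$\mathcal E^{\rm M}_q(u,v)=\frac12\sum_{x,y}\min\{q(x)p_c(y|x),\,q(y)p_c(x|y)\}\,\Delta u\,\Delta v,$$

which is the Dirichlet form of the Metropolis chain.

## C. Proof of the two-sided bound

Normalise $f$, so that $r=e^{f-g}$. Convexity gives $S(\cdot,g)-S(\cdot,f)\le-L_g\log r$. Integrating against $re^g\,d\mu$ proves the upper bound.

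For the lower bound, we move from $g$ to $f$ along a different path. For $s\ge0$, put

$$U_s=\sqrt{r+s},\qquad g_s=f-\log(r+s),\qquad R(s)=\mathcal D_S(f,g_s),\qquad\Psi(s)=\mathcal E_{g_s}(U_s,U_s).$$

Since $g_0=g$, we must show $\Psi(0)\le R(0)$. All the functions involved are constant outside one ball, so (C) applies.

Fix $s$, and write $U=U_s$ and $\mathcal E=\mathcal E_{g_s}$. For $s'>s$, the function $w=g_s-g_{s'}$ is non-negative, and $w/(s'-s)\to U^{-2}$ in $C^1$ as $s'\downarrow s$. By (3),

$$R(s')-R(s)=\int_0^1\mathcal E_{g_s-bw}(U^2e^{bw},w)\,db .$$

Thus $R$ is continuous, with right derivative $\mathcal E(U^2,U^{-2})$. Next,

$$\Psi(s)-\Psi(s')=\big[\mathcal E_{g_s}(U,U)-\mathcal E_{g_{s'}}(U,U)\big]+\big[\mathcal E_{g_{s'}}(U,U)-\mathcal E_{g_{s'}}(U_{s'},U_{s'})\big].$$

Apply (7) to the first bracket, and use $\partial_sU_s=1/(2U_s)$ in the second. This gives

$$\limsup_{s'\downarrow s}\frac{\Psi(s)-\Psi(s')}{s'-s}\le2\mathcal E(U^{-1},U)-\mathcal E(U^2,U^{-2})-\mathcal E(U^{-1},U)\le-\mathcal E(U^2,U^{-2}),$$

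because $\mathcal E(U^{-1},U)\le0$ by (6). The continuous function $\Psi-R$ therefore has a non-negative lower right derivative everywhere, and is non-decreasing.

As $s\to\infty$, we have $g_s+\log s\to f$ and $U_s-\sqrt s\to0$ in $C^1$. By (C) and (11), both $R(s)$ and $\Psi(s)$ tend to zero. Hence $\Psi(0)\le R(0)$. ∎

## D. Proofs of the limits of convex losses

On a finite set, (2) and the upper bound in (4) for the Metropolis loss give

$$\mathcal D_S(p,q)\le\Lambda k\,\mathcal E_q^{\rm M}(r,\log r),\qquad r=p/q.\tag{13}$$

*Proof of **Connection to sampling**.* Let $p_t$ be the law of the chain started from a positive distribution, and let $r_t=p_t/q$. Then

$$-\frac d{dt}\mathrm{KL}(p_t\|q)=\mathcal E_q^{\rm M}(r_t,\log r_t).$$

By (13), this is at least $\eta/(\Lambda k)$ as long as $\mathrm{TV}(p_t,q)>1/4$. The initial divergence is at most $\log(1/\min q)$, and the total variation distance is non-increasing. This proves the bound for positive starts, and for all starts by continuity.

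For the converse, suppose that $t_{\rm mix}$ is finite, and let $\gamma$ be the spectral gap. Starting the chain where a corresponding eigenfunction has largest modulus gives $e^{-\gamma t_{\rm mix}}\le1/2$. By (4),

$$\mathcal D_{\rm C}\ge\mathcal D_{\rm M}\ge\gamma\operatorname{Var}_q\sqrt r=\gamma\Big(1-\Big(\sum_x\sqrt{p(x)q(x)}\Big)^2\Big)\ge\gamma\,\mathrm{TV}(p,q)^2 .\qquad∎$$

*Proof of **Mixture weights**.* Let $w=\pi_a/(\pi_a+\pi_b)$, so that $r=(2-w)/(1+w)$. As functions of $w\in[0,1]$, $r$ and $\log r$ have Lipschitz constants $3$ and $3/2$. Therefore

$$\Delta r\,\Delta\log r\le\tfrac92(\Delta w)^2\le\tfrac92\Big[\sqrt{w(x)(1-w(y))}+\sqrt{w(y)(1-w(x))}\Big].$$

Bound the minimum in $\mathcal E^{\rm M}_q$ by the geometric mean, and use $q\le\frac23(\pi_a+\pi_b)$. We obtain

$$\mathcal E_q^{\rm M}(r,\log r)\le3\sum_{x,y}\sqrt{p_c(y|x)p_c(x|y)}\,\sqrt{\pi_a(x)\pi_b(y)} .$$

The first square root sums to at most $2^n$. For every $x$,

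$$\mathbb E_a\sqrt{\pi_a(x)}=2^{-n}\big(\sqrt\rho+\sqrt{1-\rho}\big)^n.$$

Averaging over the independent centres and applying (13) completes the proof. ∎

## E. Proof of the price of convexity

Let $\mathbb X$ be the disjoint union of $\{0,1,\dots,n\}$ and $\{0,1\}^n$. For a model $\phi$, put $s_i=\phi(i)/\phi(0)$ for $1\le i\le n$, and $z_a=\phi(a)/\phi(0)$. Fix a smooth function $\beta:\mathbb R\to[0,1]$, supported in $[-1/3,1/3]$, with $\beta(0)=1$. Define

$$h(t)=\frac t{1+t},\qquad\zeta_a(s)=\prod_{i=1}^n\beta(s_i-1-a_i),\qquad F(s,z)=Cn\sum_ih(s_i)+\sum_a\zeta_a(s)^2h(z_a).$$

The functions $\zeta_a$ have disjoint supports.

*Properness.* We show that $F$ is concave for a large absolute constant $C$. The second derivative of $\zeta_a^2h(z_a)$ in a direction $(\sigma,\tau)$ is

$$h\,\partial_\sigma^2(\zeta_a^2)+4\zeta_a(\partial_\sigma\zeta_a)h'\tau_a+\zeta_a^2h''\tau_a^2 .$$

We have $h''<0$ and $h'^2/|h''|\le1/2$. Maximising over $\zeta_a\tau_a$ bounds this expression by

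$$|\partial_\sigma^2(\zeta_a^2)|+2(\partial_\sigma\zeta_a)^2\le cn\|\sigma\|_2^2,$$

where $c$ depends only on $\beta$. On the support of $\zeta_a$ we have $s_i\le3$, so $h''(s_i)\le-1/32$. Thus $C=32c$ suffices.

The function $H(\phi)=\phi(0)F(s,z)$ is then concave and homogeneous of degree one. Define $S^*(x,\phi)=\partial H/\partial\phi(x)$. Concavity and Euler's identity give

$$\sum_xp(x)S^*(x,q)\ge H(p)=\sum_xp(x)S^*(x,p),$$

so $S^*$ is proper.

*Claim 1.* The values of $S^*$ are $\partial_{s_i}F$, $\partial_{z_a}F$ and $F-s\cdot\nabla_sF-z\cdot\nabla_zF$. To compute them, inspect $0,\dots,n$, and then the unique $a$, if there is one, with $s$ in the support of $\zeta_a$. The functions $h$, $h'$, $th'$, $th''$ and $t^2h''$ are bounded. Hence $S^*$, and the sum of the absolute values of its derivatives in $\log\phi$, are $O(n^2)$.

*Claim 2.* Give the point $0$ weight one, each point $i\ge1$ weight $1+a_i$, and each string $b\ne a$ weight $4^{-n}$. Give $a$ the weight $n$ in $p_a$ and $2n$ in $q_a$, and normalise. The weights outside $a$ sum to $tn$ for some $t\in[1,4]$, so

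$$\mathrm{TV}(p_a,q_a)=\frac t{(t+1)(t+2)}\ge\frac18 .$$

The coordinates $(s,z)$ of the two models differ only in $z_a$, and $\zeta_a(s)=1$. Since $p_a(0)\ge1/(5n)$,

$$\mathcal D_{S^*}(p_a,q_a)=p_a(0)\big[h(2n)-nh'(2n)-h(n)\big]=\frac{p_a(0)\,n^2}{(1+n)(1+2n)^2}\ge\frac1{90n^2}.$$

*Claim 3.* The ratio $r=p_a/q_a$ takes one value, at most two, outside $a$, and half that value at $a$. So $\Delta r\,\Delta\log r$ is at most one for pairs that contain $a$, and is zero for all other pairs. By (13),

$$\mathcal D_S(p_a,q_a)\le\Lambda k\sum_{y\ne a}q_a(y)\,p_c(a|y)\le\Lambda k\Big[\frac2{n+1}\sum_{i=0}^np_c(a|i)+2^{-n}\Big].$$

The noise distribution does not depend on $a$, so the average of $p_c(a|i)$ over $a$ is at most $2^{-n}$. This gives the bound $3\Lambda k\,2^{-n}$. ∎
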